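# The Price of Truncating Trajectories in Markovian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning (RL), an agent that optimizes a long-horizon return is trained on trajectories that are cut short and restarted. Existing analyses of how to choose their lengths concern Monte Carlo estimators, which need some trajectory to span the whole horizon. In this paper, we determine what an arbitrary schedule of truncated trajectories is worth to the best possible learner in a finite Markov decision process. One explicit formula gives the minimax error of both policy evaluation and policy optimization, up to logarithms and a fixed polynomial in the number of states. It rests on a new extremal property of hitting times. As a consequence, we obtain the sample complexity of RL under a time limit $h$. With a fixed number $S$ of states, $A$ actions and effective horizon $H\ge h\ge S$, a small normalized error $\epsilon$ takes $\tilde\Theta\big(AH(H/h)^{S-1}/\epsilon^2\big)$ transitions. Moreover, for large $H$ there is a sharp threshold at $h=0.1034\ldots\times(S-1)H$. A longer time limit costs only a polynomial in $S$ at every accuracy, while a shorter one costs a factor exponential in $S$ at high accuracy.

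## 1. Introduction

In Reinforcement Learning (RL; Sutton & Barto, 2018), the quantity of interest is an expected discounted sum of rewards, and it is often learned from trajectories that a simulator generates from an initial-state distribution. The sum is infinite, with effective horizon $H=1/(1-\gamma)$, but each trajectory has to end. The standard choice is to cut all of them after about $H\log(1/\epsilon)$ steps, where $\epsilon$ is the desired accuracy.

Poiani et al. (2023a) observed that the lengths are a design variable. They derived a schedule that approximately minimizes the confidence interval of a Monte Carlo estimator, and they showed experimentally that it improves policy optimization. Their analysis gives no lower bound and no guarantee for the learned policy, and it needs at least one trajectory of full length. They leave open what can be gained from the Markov property.

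The Markov property changes the problem. A transition observed early is informative about the same transition taken late, so perhaps no trajectory needs to be long. Practitioners rely on this when they impose a time limit and bootstrap from the last state (Pardo et al., 2018). However, a state that matters in the long run may almost never be reached by short trajectories. *What is a given schedule of lengths worth to the best possible learner, and how short can all the trajectories be?*

**Contributions and Outline.** After the background (Section 2), we characterize the minimax evaluation error of every schedule (Section 3). The main step is a comparison theorem for hitting times. For a given discounted weight, a set of states is essentially hardest to reach early when it lies at the end of a line of equally slow transitions. In Section 4, we show that the same formula governs policy optimization and is attained by a polynomial-time algorithm. We then derive the minimax budget under a time limit, including the exact exponent of $H/h$ and the sharp threshold. No coverage or mixing assumption is made. Related works are discussed in Appendix A, and the proofs are in Appendix B.

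## 2. Preliminaries

**Markov Decision Process.** We consider a Markov Decision Process (MDP) with $S\ge2$ observed states and $A\ge1$ actions. Rewards lie in $[0,1]$ and have mean $r(s,a)$. The rewards, the kernel $P$ and the initial distribution $\nu$ are unknown. We assume $\gamma\in[1/2,1)$ and use the normalized return
$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t\in[0,1].$$
On this scale, the familiar budget $H^3/\epsilon^2$ reads $H/\epsilon^2$.

An MDP has *depth* at most $D$ if every sequence of distinct states $s_0,\dots,s_\ell$ with $\nu(s_0)>0$ and $\max_aP(s_{i+1}|s_i,a)>0$ for all $i<\ell$ satisfies $\ell\le D$. For $1\le D\le S-1$, we write $\mathcal M(S,A,D)$ for the class of these MDPs. **The choice $D=S-1$ gives all MDPs.**

**Data Collection Strategy.** Following Poiani et al. (2023a), a Data Collection Strategy (DCS) is a vector $\boldsymbol m=(m_1,\dots,m_T)$, where $m_h$ is the number of trajectories with $h$ transitions. Its budget is $\Lambda=\sum_hhm_h\ge1$, and $n_t=\sum_{h>t}m_h$ trajectories take a transition at time $t$. Here $T$ may be much smaller than $H$. The length of each trajectory is fixed before it starts, while actions may depend on all past data.

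**Minimax Error.** On-policy evaluation is the case $A=1$, where the MDP is the chain induced by the target policy. For $A\ge2$, the learner returns a stationary, possibly randomized policy $\hat\pi$. With infima over the learners that follow $\boldsymbol m$, we define
$$\mathfrak R^{\rm ev}(\boldsymbol m)=\inf\sup_{\mathcal M(S,1,D)}\mathbb E|\hat J-J|,\qquad \mathfrak R^{\rm opt}(\boldsymbol m)=\inf\sup_{\mathcal M(S,A,D)}\mathbb E\big[\max_\pi J(\pi)-J(\hat\pi)\big].$$
The letters $c$ and $C$ without subscripts denote positive universal constants.

## 3. Truncating Trajectories in Markovian Evaluation

Suppose that a state is first reached at time $t$. A trajectory of length $h>t$ then sees a fraction $1-\gamma^{h-t}$ of the discounted future of that state. This suggests the following index.

**Definition 3.1 (Truncation Index).** The effective number of trajectories at time $t$ is
$$\bar n_t=\sum_{h>t}m_h(1-\gamma^{h-t})=(1-\gamma)\sum_{j\ge0}\gamma^jn_{t+j}.$$
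For a random time $\tau$ and $\lambda>0$, let
$$e_\lambda(\tau)=\mathbb E[\gamma^\tau]\,\min\Big\{1,\sqrt{\lambda/\mathbb E[\bar n_\tau]}\Big\},$$
with $\gamma^\infty=\bar n_\infty=0$ and $\lambda/0=\infty$. Let $\sigma_{\ell,p}$ be the number of independent trials of success probability $p$ needed for $\ell$ successes, with $\sigma_{0,p}=0$. The *truncation index* of $\boldsymbol m$ is
$$\mathcal E_\lambda(\boldsymbol m)=\sup_{0\le\ell\le D,\ 0<p\le1}e_\lambda(\sigma_{\ell,p}).$$

The index involves no MDP. It is a two-parameter maximization, with $\mathbb E[\gamma^{\sigma_{\ell,p}}]=u_p^\ell$ and $u_p=\gamma p/(1-\gamma+\gamma p)$.

### 3.1. Minimax Error of a Data Collection Strategy

**Theorem 3.2.** *For every DCS $\boldsymbol m$,*
$$\tfrac1{800}\,\mathcal E_{\lambda_-}(\boldsymbol m)\le\mathfrak R^{\rm ev}(\boldsymbol m)\le37\,\mathcal E_{\lambda_+}(\boldsymbol m),$$
*where $\lambda_-=1/(1+T/H)$ and $\lambda_+=CS^4\log^4(2S\Lambda)$. The upper bound is attained by the return of the empirical Markov chain.*

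Since $\mathcal E_{k\lambda}\le\sqrt k\,\mathcal E_\lambda$ for $k\ge1$, the two sides differ by a factor $\tilde O(S^2\sqrt{1+T/H})$. For any schedule that truncates the standard horizon, $T/H$ is at most logarithmic. The index itself can vary exponentially with $S$ and as an arbitrary power of $H$, and the theorem captures both effects.

### 3.2. Hitting Times

The error of the empirical chain is controlled by the largest value of $e_\lambda(\tau)$ over hitting times $\tau$ of sets of states (Proposition B.7). The next result reduces all such times to negative binomial ones.

**Theorem 3.3.** *Let $\tau$ be the hitting time of a nonempty set in a Markov chain with $S$ states and depth at most $D$. There are finitely many weights $c_\omega\ge0$ with $\sum_\omega c_\omega\le1$, and times $\sigma_\omega=\sigma_{\ell_\omega,p_\omega}$ with $\ell_\omega\le D$, such that*
$$\sum_\omega c_\omega\mathbb E[\gamma^{\sigma_\omega}]=\mathbb E[\gamma^\tau],\qquad \sum_\omega c_\omega\mathbb P(\sigma_\omega\le t)\le13S\;\mathbb P(\tau\le t)\quad\text{for all }t\ge0.$$

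The comparison is multiplicative and holds at all times simultaneously. It therefore remains informative when $\mathbb P(\tau\le t)$ is exponentially small, which is the case that decides the value of short trajectories.

### 3.3. Discussion

The Monte Carlo bound of Poiani et al. (2023a) weighs $\gamma^{2t}$ against $n_t$ at every deterministic time $t$. In Theorem 3.2, a deterministic time is replaced by a sum of at most $D$ geometric times. A chain with few states cannot keep time accurately, so whatever it does late, it also does early with a probability that can be bounded from below.

**Example 3.4.** Let $n_t=\lfloor n_0\rho^t\rfloor$. The schedule of Poiani et al. (2023a) is close to the case $\rho=\gamma$.

If $\gamma^2\le\rho\le\gamma$, then $\Lambda\le n_0H$ and $1+\bar n_t\ge n_0\gamma^{2t}/3$. Jensen's inequality gives $1+\mathbb E\bar n_\tau\ge n_0(\mathbb E\gamma^\tau)^2/3$. Hence $\mathcal E_\lambda\le\sqrt{6\lambda H/\Lambda}$ for $\lambda\ge1$, which is the optimal order in $H$ and $\Lambda$.

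If $\rho<\gamma^2$, the pair $(\ell,p)=(D,1)$ gives $\mathcal E_\lambda\ge\min\{\gamma^D,\sqrt{\lambda(\gamma^2/\rho)^D/n_0}\}$. Thus $\gamma^2$ is the fastest geometric decay that carries no exponential penalty.

## 4. Truncating Trajectories in Policy Optimization

For optimization, the learner must also explore. Fix $\delta\in(0,1]$ and let $\beta=24\big(S\log(\Lambda+1)+\log(4SA\Lambda/\delta)\big)$.

**Algorithm 1.** For each trajectory prescribed by $\boldsymbol m$, in any order:

1. From the previous trajectories, compute the visit counts $N(s,a)$ and the empirical model $(\hat P,\hat r)$. At unvisited pairs, use an arbitrary distribution and zero reward. Set $b(s,a)=\min\{1,\beta/N(s,a)\}$.
2. Set $Y_0=0$ and $Y_{j+1}(s)=\max_a\min\{1,\ b(s,a)+\sum_{s'}\hat P(s'|s,a)Y_j(s')\}$.
3. Collect the trajectory, playing the maximizer in $Y_{j+1}$ when $j+1$ transitions remain.

At the end, return an optimal deterministic stationary policy of the final empirical MDP with discount $\gamma$. If $A=1$, return the empirical value averaged over the empirical initial distribution $\hat\nu$.

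**Theorem 4.1.** *For every $A\ge2$ and every DCS $\boldsymbol m$,*
$$\tfrac1{800}\,\mathcal E_{\lambda_-}(\boldsymbol m)\le\mathfrak R^{\rm opt}(\boldsymbol m)\le37\,\mathcal E_{\lambda_+}(\boldsymbol m),$$
*where $\lambda_-=A/(1+T/H)$ and $\lambda_+=CS^4A\log^4(2SA\Lambda)$. The upper bound is attained by Algorithm 1 with $\delta=1/\Lambda$, which does not need to know $D$.*

In particular, the geometric schedules with $\gamma^2\le\rho\le\gamma$ are near-optimal for policy optimization as well.

We now turn to time limits. The learner may reset whenever it wishes, depending on everything it has seen, but it must reset after $h$ transitions. Let $\Lambda_h^*(\epsilon)$ be the smallest budget with which such a learner attains expected error at most $\epsilon$ on all of $\mathcal M(S,A,D)$. The error is that of evaluation if $A=1$ and that of optimization if $A\ge2$. Define
$$\Gamma_h(\epsilon)=\sup\left\{\frac{u_p^{2\ell}}{\mathbb P(\mathrm{Bin}(h-1,p)\ge\ell)}\ :\ 0\le\ell\le D,\ 0<p\le1,\ u_p^\ell\ge\epsilon\right\}\in[1,\infty].$$

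**Theorem 4.2.** *For every $h\ge1$ and $0<\epsilon\le10^{-3}$,*
$$\frac cD\,\frac{AH}{\epsilon^2}\,\Gamma_h(1000\epsilon)\ \le\ \Lambda_h^*(\epsilon)\ \le\ \tilde O\Big(S^5\,\frac{AH}{\epsilon^2}\,\Gamma_h(\epsilon/37)\Big),$$
*where $\tilde O$ hides a fixed power of the logarithm of its argument.*

Thus $\Gamma_h$ is the price of the time limit. To evaluate it, let $I(\alpha)=\alpha-1-\log\alpha$ and
$$\theta^*=\max_{0<\alpha<1}\big(\sqrt\alpha\,e^{(\alpha-1)/2}-\alpha\big)=0.1034\ldots$$

**Corollary 4.3.**

1. *If $D<h\le H$ and $\epsilon\le2^{-D}$, then $\big(\frac{DH}{22h}\big)^D\le\Gamma_h(\epsilon)\le\big(\frac{4DH}{h}\big)^D$.*
2. *Fix a positive $\theta\ne\theta^*$, and let $H$ exceed a constant that depends only on $\theta$. If $\theta>\theta^*$ and $h\ge\theta DH$, then $\Gamma_h(\epsilon)\le\sqrt{8D}$ for every $\epsilon\in(0,1]$. If $\theta<\theta^*$ and $h\le\theta DH$, then $\Gamma_h(\epsilon)\ge e^{c_\theta D}$ for every $\epsilon\le2^{-D}$, where $c_\theta>0$.*
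3. *If $h\le\alpha(H-1)\log(1/\epsilon)$ with $\alpha<1$, then $\Gamma_h(\epsilon)\ge\epsilon^2e^{DI(\alpha)}$.*

Take $D=S-1$. For fixed $S$, $S\le h\le H$ and small $\epsilon$, the first item gives
$$\Lambda_h^*(\epsilon)=\tilde\Theta\left(\frac{AH}{\epsilon^2}\Big(\frac Hh\Big)^{S-1}\right).$$
The second item shows that trajectory lengths need not grow as $\epsilon\to0$, and it locates the length at which the price turns from exponential to polynomial. The third shows that, when $S$ is much larger than $\log(1/\epsilon)$, shortening the standard horizon by any constant factor is already exponentially expensive.

## 5. Conclusions and Future Works

We characterized the minimax error of every schedule of truncated trajectories in finite MDPs, for evaluation and for optimization, and we derived the price of a time limit. The bounds match up to polynomial factors in $S$, logarithms and constant factors in the accuracy. For schedules much longer than the standard horizon, Theorems 3.2 and 4.1 also lose the factor $1+T/H$ in $\lambda$. We have not determined the exact polynomial in $S$. A further open direction is to find the analogue of the depth $D$ under function approximation.

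## A. Related Works

The DCS formalism is due to Poiani et al. (2023a), and Poiani et al. (2023b) adapt the schedule to estimated reward covariances. Both fix a Monte Carlo estimator and require full-length trajectories. Metelli et al. (2023) relate discounted estimation to mixing properties. Azar et al. (2013) treat simulators that can be queried at any state, and Wang (2026) treats learning with no resets. Pardo et al. (2018) study time limits empirically.

Long-term values can be estimated from short experiments when the data cover the long-run distribution (e.g., Tran et al., 2024). Our results quantify how much coverage holds automatically. The closest finite-sample result without coverage that we know of is by Sekhari et al. (2021). They extrapolate expected rewards from the first $3d$ steps of a rank-$d$ MDP with horizon $T$, and they find the best policy in a class $\Pi$ with $\tilde O(T^{4d}A^{3d}\log|\Pi|/\epsilon^2)$ episodes. Their setting is more general than ours. With $d=S$, their exponents of the horizon and of $A$ are $4S$ and $3S$. Theorem 4.2 shows that, for tabular discounted problems, the optimal exponents are $S$ and $1$.

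Aldous & Shepp (1987) and O'Cinneide (1991) proved that the Erlang law is the least variable continuous-time hitting time, in variance and in convex order respectively. Step 2 in the proof of Theorem 3.3 is a discrete counterpart of this idea. Our addition is the multiplicative comparison of distribution functions at all times, through a reverse Chernoff bound. Li et al. (2021) compare visit probabilities at two horizons, with a factor $S^{O(S)}$ per doubling.

We use several known techniques. The loop decomposition is classical (Lawler & Limic, 2010, Chapter 9). Exploration with $1/N$ bonuses is due to Ménard et al. (2021), and nearly horizon-free reward-free exploration to Zhang et al. (2021). The total-variance argument and the last state of the hard instance follow Azar et al. (2013).

## B. Proofs and Derivations

### B.1. Hitting Times

**Lemma B.1** (Feige, 2006). *If $X$ is a finite sum of independent nonnegative random variables, each with mean at most $1$, then $\mathbb P(X<\mathbb EX+1)\ge1/13$.*

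**Lemma B.2.** *Let $G(z)=\sum_ng_nz^n=\exp\big(\sum_{j\ge1}d_jz^j/j\big)$, with $0\le d_j\le k$ and $G(1)<\infty$. For every integer $m\ge0$,*
$$\sum_{n\le m}g_n\ge\frac1{13(k+1)}\inf_{0<z\le1}z^{-m}G(z).$$

*Proof.* For $m=0$, let $z\to0$. For $m\ge1$, take $z=1$ if $\sum_jd_j\le m$. Otherwise, take $z\in(0,1)$ with $\sum_jd_jz^j=m$.

Let $X$ have law $q_n=g_nz^n/G(z)$. It is compound Poisson with mean $\sum_jd_jz^j\le m$, so it is a sum of $m$ i.i.d. nonnegative variables with mean at most $1$. Since $X$ is an integer, Lemma B.1 gives $\mathbb P(X\le m)\ge1/13$. It suffices to bound from below
$$\varrho=\frac{z^m}{G(z)}\sum_{n\le m}g_n=\mathbb E\big[z^{m-X}\mathbf 1\{X\le m\}\big].$$
If $z=1$, then $\varrho\ge1/13$. Suppose that $z<1$. Differentiating $G$ gives $nq_n=\sum_{j=1}^nd_jz^jq_{n-j}$, and therefore
$$\mathbb E(m-X)_+=\sum_{i\le m}q_i\Big(m-\sum_{j\le m-i}d_jz^j\Big)=\sum_{i\le m}q_i\sum_{j>m-i}d_jz^j\le\frac{k\varrho}{1-z}.$$
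Using $z^j\ge1-j(1-z)$, we conclude that
$$\varrho\ge\mathbb P(X\le m)-(1-z)\,\mathbb E(m-X)_+\ge\tfrac1{13}-k\varrho.\qquad\square$$

*Proof of Theorem 3.3.* Let $B$ be the target set.

*Step 1: loop erasure.* On $\{\tau<\infty\}$, let $y_0=s_0$, and let $y_{i+1}$ be the state that follows the last visit to $y_i$ before $\tau$. This produces a sequence of distinct states $\omega=(y_0,\dots,y_\ell)$ that ends in $B$. Fix an $\omega$ of positive probability, so that $\ell\le D$, and let $F(z)=\mathbb E[z^\tau;\omega]$ be the expectation restricted to this outcome. If $\ell=0$, take $c_\omega=\nu(y_0)$ and $\sigma_\omega=0$. Assume from now on that $\ell\ge1$.

Let $O_i=B^c\setminus\{y_0,\dots,y_{i-1}\}$, and let $Q_i$ be the restriction of $P$ to $O_i\times O_i$. Let $R_i(z)=\sum_{j\ge1}r_{ij}z^j$, where $r_{ij}$ is the probability that the chain started at $y_i$ first returns there at time $j$ without leaving $O_i$. We have $R_i(1)<1$, because the chain may instead follow $\omega$. A path with erasure $\omega$ consists, for each $i<\ell$, of any number of such returns followed by the step to $y_{i+1}$. Hence
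$$F(z)=\nu(y_0)\prod_{i<\ell}\frac{z\,P(y_{i+1}|y_i)}{1-R_i(z)}.\tag{1}$$
For $0<z<1$, Cramer's rule gives $1/(1-R_i(z))=\det(\mathrm{Id}-zQ_{i+1})/\det(\mathrm{Id}-zQ_i)$. The product telescopes:
$$\prod_{i<\ell}\frac1{1-R_i(z)}=\exp\Big(\sum_{j\ge1}\frac{d_jz^j}j\Big),\qquad d_j=\operatorname{tr}Q_0^j-\operatorname{tr}Q_\ell^j\in[0,S-1].$$
This extends to $z=1$ by monotone convergence. For $t\ge\ell$, Lemma B.2 with $m=t-\ell$ yields
$$\mathbb P(\tau\le t;\omega)\ge\frac1{13S}\inf_{0<z\le1}z^{-t}F(z).\tag{2}$$

*Step 2: a tangent line.* For $v\ge1$, put $\Psi(v)=F(1/v)^{-1/\ell}$. By (1), $\Psi$ is a constant times the geometric mean of the functions $v-\sum_jr_{ij}v^{1-j}$. These are positive and concave, so $\Psi$ is concave. It therefore lies below its tangent $\kappa_1v-\kappa_2$ at $v=1/\gamma$.

Since $\Psi(v)/v$ is nondecreasing, we have $\kappa_1>0$ and $\kappa_2\ge0$. Moreover, $\kappa_1-\kappa_2\ge\Psi(1)>0$. Define
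$$p=1-\kappa_2/\kappa_1\in(0,1],\qquad c_\omega=(\kappa_1-\kappa_2)^{-\ell}\le F(1)=\mathbb P(\omega),\qquad\sigma_\omega=\sigma_{\ell,p}.$$
With $v=1/z$, we have $\mathbb E z^{\sigma_\omega}=(p/(v-1+p))^\ell$. Thus, for $0<z\le1$,
$$F(z)\ge(\kappa_1v-\kappa_2)^{-\ell}=c_\omega\mathbb E z^{\sigma_\omega},$$
with equality at $z=\gamma$.

*Step 3: summation.* Markov's inequality gives $z^{-t}\mathbb Ez^{\sigma_\omega}\ge\mathbb P(\sigma_\omega\le t)$. Together with (2), this shows that $c_\omega\mathbb P(\sigma_\omega\le t)\le13S\,\mathbb P(\tau\le t;\omega)$ for $t\ge\ell$. For $t<\ell$, the left side is zero. Summing over $\omega$ concludes the proof. $\square$

**Lemma B.3.** *In the setting of Theorem 3.3, $e_\lambda(\tau)\le2\,\mathcal E_{13S\lambda}(\boldsymbol m)$.*

*Proof.* The sequence $\bar n_t$ is nonincreasing, and $\mathbb E\bar n_\tau=\sum_t(\bar n_t-\bar n_{t+1})\mathbb P(\tau\le t)$. Hence $\sum_\omega c_\omega\mathbb E\bar n_{\sigma_\omega}\le13S\,\mathbb E\bar n_\tau$. By the definition of the index,
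$$\mathbb E\gamma^{\sigma_\omega}\le\mathcal E_{13S\lambda}\Big(1+\sqrt{\mathbb E\bar n_{\sigma_\omega}/(13S\lambda)}\Big).$$
Summing with weights $c_\omega$ and applying Cauchy–Schwarz gives $\mathbb E\gamma^\tau\le\mathcal E_{13S\lambda}\big(1+\sqrt{\mathbb E\bar n_\tau/\lambda}\big)$, which implies the claim. $\square$

### B.2. Upper Bounds

Let $\mathsf d^2(Q,Q')=\sum_s(\sqrt{Q(s)}-\sqrt{Q'(s)})^2$, which is at most $\mathrm{KL}(Q\|Q')$. For $f$ with values in $[0,1]$,
$$|Q'f-Qf|\le2\,\mathsf d\sqrt{\operatorname{Var}_Qf}+\mathsf d^2.\tag{3}$$
To see this, apply $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$ to $f-Qf$ and use Cauchy–Schwarz.

The empirical law of $N$ i.i.d. draws on $S$ points satisfies $\mathbb P(\mathrm{KL}(\hat Q\|Q)>x)\le(N+1)^Se^{-Nx}$ (Cover & Thomas, 2006, Theorem 11.2.1). Combine this with Hoeffding's inequality and a union bound over pairs and counts. With probability at least $1-3\delta/4$, at all times and at all visited pairs,
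$$\mathsf d^2\big(\hat P(\cdot|s,a),P(\cdot|s,a)\big)\le\frac{\beta}{24N(s,a)},\qquad(\hat r-r)^2(s,a)\le\frac{\beta}{24N(s,a)},\tag{4}$$
and, at the end, $\mathsf d^2(\hat\nu,\nu)\le\beta/n_0$. Call this event $\Omega_0$, and let $L=\lceil\log_2(1+\Lambda)\rceil$.

**Lemma B.4.** *With probability at least $1-\delta$, the event $\Omega_0$ holds, and the bonus $b$ computed from the final counts satisfies, for every deterministic stationary $\pi$,*
$$\sum_hm_h\,\mathbb E_\pi\min\Big\{1,\sum_{t<h}b(s_t,a_t)\Big\}\le\lambda_1:=300\beta SAL.\tag{5}$$

*Proof.* Work on $\Omega_0$. Consider the $i$-th trajectory, with length $h$, bonus $b_i$ and model $\hat P$. For a deterministic time-dependent policy $\pi$ and $Q\in\{P,\hat P\}$, let $Y_j^{Q,\pi}$ be given by the recursion of Algorithm 1, with kernel $Q$ and the actions of $\pi$.

Let $\psi(y)=6y-2y^2$, so that $2\le\psi'\le6$ on $[0,1]$. We claim that $Y_j^{Q,\pi}\le\psi(Y_j^{Q',\pi})$ for both orderings $(Q,Q')$ of $(P,\hat P)$. This is clear for $j=0$. The inductive step is trivial where $Y_{j+1}^{Q',\pi}=1$. Elsewhere $b_i<1$, so $\mathsf d^2\le b_i/24$ by (4). With $f=Y_j^{Q',\pi}$, inequality (3) gives
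$$\begin{aligned}Y_{j+1}^{Q,\pi}&\le b_i+Q\psi(f)=b_i+\psi(Qf)-2\operatorname{Var}_Qf\\&\le b_i+\psi(Q'f)+12\,\mathsf d\sqrt{\operatorname{Var}_Qf}+6\mathsf d^2-2\operatorname{Var}_Qf\\&\le b_i+\psi(Q'f)+24\mathsf d^2\le\psi(Q'f+b_i),\end{aligned}$$
which proves the claim. The two recursions thus agree within a factor $6$. The policy $\pi_i$ that is played maximizes $Y_h^{\hat P,\pi}$ at every state, so $Y_h^{P,\pi}\le36Y_h^{P,\pi_i}$ for every $\pi$.

Let $Z=\min\{1,\sum_{t<h}b_i(s_t,a_t)\}$. Then
$$\mathbb E_\pi Z\le\nu Y_h^{P,\pi}\le2\,\mathbb E_\pi Z.$$
The first inequality follows by induction from the concavity of $\min\{1,\cdot\}$. For the second, let $\varsigma$ be the first $t<h$ with $\sum_{t'\le t}b_i(s_{t'},a_{t'})\ge1$, and let $\varsigma=h$ if there is none. Unrolling the recursion up to $\varsigma$ bounds $\nu Y_h^{P,\pi}$ by $\mathbb E_\pi[\sum_{t<\varsigma}b_i(s_t,a_t)+\mathbf 1\{\varsigma<h\}]$, and each of the two terms is at most $Z$.

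Let $Z_i$ be the realized value of $Z$ in trajectory $i$. Since $b\le b_i$, the left side of (5) is at most $72\sum_i\mathbb E[Z_i|\text{past}]$. Any $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Markov's inequality for the resulting supermartingale shows that, outside an event of probability $\delta/4$,
$$\sum_i\mathbb E[Z_i|\text{past}]\le2\sum_iZ_i+2\log(4/\delta).$$
Finally, let $N_i$ be the counts before trajectory $i$. From $b_i\le2\beta/(1+N_i)$ and $\min\{1,x\}\le\log_2(1+x)$, we get
$$\sum_iZ_i\le2\beta\sum_{s,a}\sum_i\log_2\frac{1+N_{i+1}(s,a)}{1+N_i(s,a)}\le2\beta SAL.$$
Since $2\log(4/\delta)\le\beta/12$, inequality (5) follows. $\square$

From now on, we work on the event of Lemma B.4. Fix a deterministic stationary $\pi$ and drop actions from the notation. Define
$$U(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\mathbf 1\{s_t=s\},\qquad\xi(s)=U(s)b(s),$$
and let $\tau_x$ be the hitting time of $\{s:\xi(s)\ge x\}$.

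**Lemma B.5.** *For $0<x\le1$, we have $\mathbb E\bar n_{\tau_x}\le2\lambda_1/x$.*

*Proof.* Start the chain at a state $s$ with $\xi(s)\ge x$, and write $b=b(s)$ and $U=U(s)$. Let $K_j$ count the visits to $s$ at times $0,\dots,j-1$. Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta>t)=\gamma^t$. Then $K_\zeta$ is geometric on $\{1,2,\dots\}$ with mean $U$, so
$$\mathbb E\min\{1,bK_\zeta\}\ge1-\mathbb E(1-b)^{K_\zeta}=\frac{bU}{1-b+bU}\ge\frac x2.$$
Split time into blocks of length $j$. Block $i\ge0$ starts before $\zeta$ with probability $\gamma^{ij}$. Subadditivity of $\min\{1,\cdot\}$, together with the strong Markov property at the first visit to $s$ in each block, gives
$$\mathbb E\min\{1,bK_\zeta\}\le\frac{\mathbb E\min\{1,bK_j\}}{1-\gamma^j}.$$
Hence $\mathbb E\min\{1,bK_j\}\ge(1-\gamma^j)x/2$. Apply this at time $\tau_x$, with $j=h-\tau_x$, on the event $\{\tau_x<h\}$. It shows that the left side of (5) is at least $\frac x2\mathbb E\bar n_{\tau_x}$. $\square$

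**Lemma B.6.** *Let $V$ and $\hat V$ be the normalized value functions of $\pi$ in the true and final empirical MDPs, and let $x_0=1/(SL^2)$. Then*
$$|\nu\hat V-\nu V|\le9\sup_{0<x\le x_0}\mathbb E[\gamma^{\tau_x}]\sqrt{x/x_0}.$$

*Proof.* Let $E=\{\xi<x_0\}$, and define
$$\Delta=(\mathrm{Id}-\gamma P)(\hat V-V)=(1-\gamma)(\hat r-r)+\gamma(\hat P-P)\hat V,\qquad w=1-\gamma+\operatorname{Var}_P\hat V.$$
On $E$ we have $b<1$, so (3) and (4) give $|\Delta|\le\sqrt{bw}+b$.

Define $(\mathcal Gf)(s)=\mathbb E_s\sum_{t<\tau_{x_0}}\gamma^tf(s_t)$. Telescoping shows that
$$\mathcal G(f-\gamma Pf)(s)=f(s)-\mathbb E_s\big[\gamma^{\tau_{x_0}}f(s_{\tau_{x_0}})\big].\tag{6}$$
Let $W=\max_s\mathcal Gw(s)$. If $\xi\le x$ on a set $E'\subseteq E$, then $\mathcal G(b\mathbf 1_{E'})\le\sum_{s\in E'}U(s)b(s)\le Sx$. By Cauchy–Schwarz,
$$\mathcal G(|\Delta|\mathbf 1_{E'})\le\sqrt{WSx}+Sx.\tag{7}$$

We first bound $W$. Since $\hat V-P\hat V=(1-\gamma)(r-P\hat V)+\Delta$ and $\hat V\in[0,1]$,
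$$w\le\gamma P(\hat V^2)-\hat V^2+4(1-\gamma)+2|\Delta|.$$
Apply $\mathcal G$, then use (6) and (7) with $Sx_0\le1$. This gives $W\le7+2\sqrt W$, so $W\le16$.

Next, (6) with $f=\hat V-V$ gives $|\nu\hat V-\nu V|\le\mathbb E\gamma^{\tau_{x_0}}+\nu\mathcal G|\Delta|$. Let $x_i=2^{-i}x_0$ and $E_i=\{x_i\le\xi<2x_i\}$. Since $\xi\ge1/\Lambda$, the sets $E_1,\dots,E_L$ cover $E$. The set $E_i$ is not visited before $\tau_{x_i}\le\tau_{x_0}$. By the strong Markov property and (7),
$$\nu\mathcal G(|\Delta|\mathbf 1_{E_i})\le\mathbb E[\gamma^{\tau_{x_i}}]\big(4\sqrt{2Sx_i}+2Sx_i\big)\le\frac8L\,\mathbb E[\gamma^{\tau_{x_i}}]\sqrt{x_i/x_0}.$$
Summing over $i$ concludes the proof. $\square$

**Proposition B.7.** *Let $\lambda_2=600\beta S^2AL^3$. In every MDP, with probability at least $1-\delta$, the error of Algorithm 1 is at most $18\max_{\pi,B}e_{\lambda_2}(\tau_B^\pi)$. Here $\tau_B^\pi$ is the hitting time of a nonempty set $B$ under a deterministic stationary policy $\pi$.*

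*Proof.* Write $M$ for the maximum. Since $\lambda_2=2\lambda_1/x_0$, Lemma B.5 gives $x/x_0\le\min\{1,\lambda_2/\mathbb E\bar n_{\tau_x}\}$ for $x\le x_0$. Lemma B.6 then gives $|\nu\hat V^\pi-J(\pi)|\le9M$ for every deterministic stationary $\pi$. The returned policy maximizes $\nu\hat V^\pi$, so its suboptimality is at most $18M$. For evaluation, replacing $\nu$ by $\hat\nu$ adds at most $\min\{1,\sqrt{\beta/n_0}\}\le e_{\lambda_2}(0)\le M$, where the last step takes $B$ to be the whole state space. $\square$

*Proof of the upper bounds in Theorems 3.2 and 4.1.* Take $\delta=1/\Lambda$, so that $13S\lambda_2\le\lambda_+$. By Proposition B.7 and Lemma B.3, the expected error is at most $36\,\mathcal E_{\lambda_+}+1/\Lambda$. The term $\ell=0$ shows that $\mathcal E_{\lambda_+}\ge\Lambda^{-1/2}\ge1/\Lambda$. $\square$

### B.3. Lower Bounds

Call $(\ell,p)$ *slow* if $\ell\ge1$ and $u_p^\ell\le1/2$. Any other pair can be replaced by a slow pair with $u_p^\ell=1/2$. If $\ell\ge1$, decrease $p$. If $\ell=0$, use $(1,(1-\gamma)/\gamma)$. This makes $\sigma_{\ell,p}$ stochastically larger and loses at most a factor $2$ in $u_p^\ell$.

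Fix a slow pair and write $u=u_p^\ell$. The MDP $M_0$ starts at state $0$, and only the states $0,\dots,\ell$ are reachable.

- In a state $i<\ell$, the reward is $0$. Every action moves to $i+1$ with probability $p$ and otherwise stays.
- In state $\ell$, the reward is $1$. Every action moves to $0$ with probability $1/H$ and otherwise stays.

The MDP $M_a$ differs only in that action $a$ leaves $\ell$ with probability $(1-\eta)/H$, where $0<\eta\le1/2$. All these MDPs have depth $\ell$.

**Lemma B.8.** *Suppose that, in $M_0$, a learner takes at most $HN$ transitions from state $\ell$ in expectation. Then its worst-case expected error is at least $\frac u{400}\min\{1,\sqrt{A/N}\}$.*

*Proof.* Take $\eta=\min\{1/2,\sqrt{A/(32N)}\}$. In $M_a$, the Bellman equations give
$$J(\pi)=\frac{u}{1+\gamma(1-u)\big(1-\eta\,\pi(a|\ell)\big)}.$$
The derivative of this expression in $\pi(a|\ell)$ is at least $u\eta/16$.

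The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, so each transition from $(\ell,a)$ contributes at most $4\eta^2/H$. By the chain rule, the average over $a$ of $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ is at most $4\eta^2N/A\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

If $A\ge2$, the average of $\mathbb E_a\hat\pi(a|\ell)$ is at most $1/A+1/4\le3/4$, so the suboptimality is at least $u\eta/64$ in some $M_a$. If $A=1$, the two returns differ by at least $u\eta/16$, and Le Cam's two-point bound gives error at least $\frac12\cdot\frac{u\eta}{16}\cdot\frac34\ge u\eta/64$. Finally, $\eta\ge\frac16\min\{1,\sqrt{A/N}\}$. $\square$

*Proof of the lower bounds in Theorems 3.2 and 4.1.* Since $\gamma^j\le e^{-j/H}\le H/(H+j)$,
$$1-\gamma^j\ge\frac j{H+j}.\tag{8}$$
In $M_0$, the state $\ell$ is first reached at a time distributed as $\sigma=\sigma_{\ell,p}$, whatever the actions are. By (8), the expected number of transitions from $\ell$ is at most
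$$\sum_hm_h\mathbb E(h-\sigma)_+\le(H+T)\,\mathbb E\bar n_\sigma.$$
Lemma B.8 gives error at least $e_{\lambda_-}(\sigma)/400$. Restricting to slow pairs loses at most a factor $2$. $\square$

### B.4. Time Limits

Notice that $\mathbb P(\sigma_{\ell,p}<h)=\mathbb P(\mathrm{Bin}(h-1,p)\ge\ell)$. We use the standard fact that this probability is at least $1/2$ when $(h-1)p\ge\ell$.

*Proof of Theorem 4.2.*

*Upper bound.* Let $\epsilon'=\epsilon/37$ and $h'=\min\{h,\lceil H\log(2/\epsilon')\rceil\}$. If $h'<h$, then $\gamma^{h'}\le\epsilon'/2$. In that case $u_p^\ell\ge\epsilon'$ implies $\mathbb P(\sigma_{\ell,p}<h')\ge u_p^\ell/2$, so $\Gamma_{h'}(\epsilon')\le2$. In both cases, $\Gamma_{h'}(\epsilon')\le2\Gamma_h(\epsilon')$.

Collect $\Lambda/h'$ trajectories of length $h'$. Given that $j\ge\ell$ of the first $h'-1$ trials succeed, the $\ell$-th success has expected position $\ell h'/(j+1)$. Hence $\sigma=\sigma_{\ell,p}$ satisfies $\mathbb E(h'-\sigma)_+\ge\frac{h'}{\ell+1}\mathbb P(\sigma<h')$. By (8),
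$$\mathbb E\bar n_\sigma\ge\frac{\Lambda\,\mathbb P(\sigma<h')}{S(H+h')}.$$
Pairs with $u_p^\ell<\epsilon'$ contribute at most $\epsilon'$ to the index. The other pairs also do, provided that $\Lambda\ge2\lambda_+S(H+h')\Gamma_h(\epsilon')/\epsilon'^2$. Theorems 3.2 and 4.1 give the claim.

*Lower bound.* Take a pair admissible in $\Gamma_h(1000\epsilon)$ and make it slow. Its ratio decreases by at most a factor $4$, and $u=u_p^\ell\ge500\epsilon$. Let $k=h-1$, $X\sim\mathrm{Bin}(k,p)$ and $q=\mathbb P(X\ge\ell)$. We claim that every learner takes, in $M_0$, at most $2\ell\Lambda q$ transitions from state $\ell$ in expectation.

If $k<\ell$, there are no such transitions. If $kp\ge\ell$, then $q\ge1/2$ and the claim is trivial. In the remaining case, observe that the expected number of moves from $0$ to $1$ is at most $p\Lambda$. After the first such move in a trajectory, the learner can act in state $\ell$ only if $\ell-1$ further advances occur within $k-1$ steps. It then acts there at most $k$ times. The expected total is therefore at most
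$$\Lambda kp\,\mathbb P(\mathrm{Bin}(k-1,p)\ge\ell-1)=\Lambda\,\mathbb E[X\mathbf 1\{X\ge\ell\}]\le\Lambda(\ell+kp)q\le2\ell\Lambda q,$$
where the first inequality follows by conditioning on the time of the $\ell$-th success.

Apply Lemma B.8 with $N=2\ell\Lambda q/H$. Since $u>400\epsilon$, error at most $\epsilon$ forces $N\ge Au^2/(400\epsilon)^2$. This is $\Lambda\ge cAHu^2/(Dq\epsilon^2)$, and no finite budget suffices if $q=0$. $\square$

*Proof of Corollary 4.3.* Write $k=h-1$ and $q=\mathbb P(\mathrm{Bin}(k,p)\ge\ell)$. The term $\ell=0$ equals $1$, so let $\ell\ge1$.

*Item 1.* For $\ell=D$ and $p=(1-\gamma)/\gamma\le2/H$, we have $u_p=1/2$ and $q\le(2h/H)^D/D!$. Thus $\Gamma_h\ge D!\,(H/(8h))^D\ge(DH/(22h))^D$.

Conversely, split the trials into $\ell$ blocks, each of size at least $\lfloor k/\ell\rfloor\ge h/(2\ell)$. Each block contains a success with probability at least $\min\{1,hp\}/(4\ell)$. Since $u_p^2\le\min\{1,Hp\}$, every ratio is at most $(4\ell H/h)^\ell$.

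*Item 2.* Let $\alpha=kp/\ell$. If $\alpha\ge1$, the ratio is at most $2$. If $\alpha<1$, the Chernoff bound gives
$$q\le e^{-\ell I(\alpha)}.\tag{9}$$
If also $\ell<k$, the standard lower bound on binomial coefficients (Cover & Thomas, 2006, Lemma 17.5.1) and $\log x\le x-1$ give
$$q\ge\frac{e^{-k\,\mathrm{kl}(\ell/k,\,p)}}{\sqrt{8\ell}}\ge\frac{e^{-\ell(I(\alpha)+\ell/k)}}{\sqrt{8\ell}}.\tag{10}$$
The definition of $\theta^*$ says that $I(\alpha)\le2\log(1+\theta^*/\alpha)$ on $(0,1)$, with equality at a maximizer $\alpha^*$. The first-order condition gives $\theta^*=\alpha^*(1-\alpha^*)/(1+\alpha^*)<\alpha^*$. Let $\theta'=(\theta+\theta^*)/2$.

Suppose that $\theta>\theta^*$ and $h\ge\theta DH$. For large $H$, we have $k/\ell\ge\theta'(H-1)>1$, and so
$$\frac1{u_p}=1+\frac1{p(H-1)}\ge1+\frac{\theta'}\alpha.$$
By (10), for $\alpha<1$,
$$\frac{u_p^{2\ell}}q\le\sqrt{8\ell}\,\exp\left(\ell\Big[\frac1{\theta'(H-1)}-2\log\frac{1+\theta'}{1+\theta^*}\Big]\right).$$
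The bracket is negative for large $H$, so $\Gamma_h\le\sqrt{8D}$.

Suppose that $\theta<\theta^*$ and $h\le\theta DH$. Take $\ell=D$ and $p=\alpha^*/(\theta'(H-1))$. For large $H$, we have $p\le1$ and $\alpha\le\alpha^*$. Moreover, $u_p=1/(1+\theta'/\alpha^*)\ge1/2$, so the pair is admissible. Since $I$ is decreasing on $(0,1)$, inequality (9) shows that its ratio is at least $\big((\alpha^*+\theta^*)/(\alpha^*+\theta')\big)^{2D}$.

*Item 3.* If $\gamma^D\ge\epsilon$, take $\ell=D$ and choose $p$ with $u_p^D=\epsilon$. Then
$$\frac1{p(H-1)}=\epsilon^{-1/D}-1\ge\frac{\log(1/\epsilon)}D,$$
so $kp/D\le\alpha$, and (9) gives the claim. Otherwise, $\gamma^D<\epsilon\le e^{-h/(H-1)}\le\gamma^h$. Hence $h<D$, and the pair $(h,1)$ gives $\Gamma_h(\epsilon)=\infty$. $\square$
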